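# An Almost Complete Graph Can Be Worse than No Graph: Sharp Bounds for Incomplete Gibbs Sampling near the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

### Abstract

Incomplete Gibbs sampling redraws each variable from its exact conditional distribution given only some of the other variables. We study its stationary distribution $\pi'$ under uniformly random firing. The target $\pi$ has $n$ binary variables and probabilities proportional to numbers in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\le1/3$. If every node ignores all the others, then $KL(\pi'\|\pi)=O(\varepsilon^2)$. We prove that if the nodes are paired and each ignores only its partner, the worst case has order $\varepsilon^2+n\varepsilon^4$. For fixed $\varepsilon$ and large even $n$, the target can be exponentially close to uniform while $\pi'$ is almost singular to it. Over all graphs, the worst case has order $n\varepsilon^2$ when $n\varepsilon^3$ exceeds a constant multiple of $\log n$. Thus the full-conditional bound of Takabatake and Akaho cannot be converted into a KL or total variation bound at polynomial cost, even for these targets and exact tables.

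## 1 INTRODUCTION

This paper measures how much a Gibbs sampler can lose when its nodes ignore some of the other variables. We construct examples in which the loss is large, and prove upper bounds that match them.

Takabatake and Akaho (2012) learn a distribution $\pi$ by choosing an *information source* $Y_i\subseteq X_{-i}$ for each node and setting $\theta_i(X_i|Y_i)=\pi(X_i|Y_i)$. The sources form a directed graph $G$. Repeatedly redrawing a random node from its table is *incomplete Gibbs sampling*, and its stationary distribution $\pi'$ is the learned model. This model is a dependency network in the sense of Heckerman et al. (2000). For uniformly random firing, Takabatake and Akaho bound the full-conditional divergence:

$$
\begin{aligned}
FCD(\pi\|\pi')&=\frac1n\sum_i\left\langle\log\frac{\pi(X_i|X_{-i})}{\pi'(X_i|X_{-i})}\right\rangle_\pi\\
&\le\frac1n\sum_i\bigl(H_\pi(X_i|Y_i)-H_\pi(X_i|X_{-i})\bigr)=:B(\pi,G).
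\end{aligned}\tag{1}
$$

Geometrically, the $i$-th entropy difference is the divergence from $\pi$ to the manifold of distributions whose $i$-th full conditional is $\theta_i$. Adding edges never moves these manifolds away from $\pi$. With no edges, $\pi'$ is the mean field approximation $\pi_{MF}=\prod_i\pi(X_i)$, and Eq.(1) is an equality. With all edges, $\pi'=\pi$. In terms of $FCD$, therefore, every graph is at least as good as the empty one.

Section 3.3 of their paper accordingly pictures $\pi'$ travelling from $\pi_{MF}$ to $\pi$ as sources are added. Their later papers use Eq.(1) to support the hypothesis that accurate tables give an accurate joint distribution (Takabatake and Akaho, 2021, 2026).

We ask how much of this picture holds for KL-divergence and total variation distance ($TV$). We test it on *$\varepsilon$-uniform* distributions, whose probabilities are proportional to numbers in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon\le1/3$. These are favorable targets. Their mean field error is $O(\varepsilon^2)$ in every dimension, and ordinary Gibbs sampling mixes rapidly on them (Holley and Stroock, 1987). With absolute constants $c,C>0$, our results are:

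- **Cost of missing edges.** Let $G$ be bi-directed. Suppose that $m\ge1$ nodes ignore something, that none ignores more than $k$ variables, and that $64(k+1)\varepsilon^2\le1$. The worst value of $KL(\pi'\|\pi)$ lies between $c(\varepsilon^2+m\varepsilon^4/k^2)$ and $C(\varepsilon^2+m\varepsilon^4)$.
- **One ignored variable per node.** Let $G$ be the complete graph minus a perfect matching, and let $n\varepsilon^4\ge C$. For some $\varepsilon$-uniform $\pi$, both $B(\pi,G)$ and $KL(\pi\|\pi_{MF})$ are at most $e^{-cn\varepsilon^4}$. Yet $TV(\pi,\pi')\ge1-e^{-cn\varepsilon^4}$, and the KL-divergence is at least $cn\varepsilon^4$ in both directions.
- **Arbitrary graphs.** We always have $KL(\pi'\|\pi)\le Cn\varepsilon^2$. If $n\varepsilon^3\ge C\log n$, this order is attained with $O(\varepsilon^{-2}\log n)$ sources per node.

All results concern binary variables and uniformly random firing. The graphs are prescribed; we do not claim that a particular structure-learning algorithm selects them.

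It is known from partially collapsed Gibbs samplers that reduced conditioning can change the stationary distribution (van Dyk and Park, 2008; van Dyk and Jiao, 2015). Heckerman et al. (2000) treated inaccurate tables by Markov chain perturbation theory. The closest upper bound that we know is due to Lin, Smith and Zhao (2026), who use entropy factorization to bound the stationary KL error by the errors of possibly incompatible tables. For $\varepsilon$-uniform targets, this kind of argument gives $O(m\varepsilon^2)$. On almost complete graphs we improve it to $O(\varepsilon^2+m\varepsilon^4)$. We know of no earlier lower bound for exact tables that grows with $n$ on this class. Independent copies of a fixed small example do not give one, since their product leaves the class.

Section 2 sets up the notation and gives a first-order bound. Section 3 determines the cost of missing edges. Section 4 constructs the examples in which Eq.(1) is tiny and the model is nevertheless wrong. The Appendix states the standard inequalities that we use.

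## 2 INCOMPLETE GIBBS SAMPLING

### 2.1 FORMULATION

The state space is $\{-1,+1\}^n$, with $n\ge2$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and constants in $O(\cdot)$ are absolute.

- $u$: The uniform distribution. We write $\|g\|^2=\langle g^2\rangle_u$.
- $S$: The sum $\sum_i x_i$. We write $S_+=\max(S,0)$.
- $J_i$: The nodes outside $Y_i\cup\{i\}$. Node $i$ *ignores* them, and is *incomplete* if $J_i\ne\emptyset$. We identify variables with their indices.
- $b_i(y_i)$: The mean of $X_i$ under $\theta_i(X_i|y_i)=\pi(X_i|y_i)$.
- $(Lg)(x)$: The expected change of $g$ when a uniformly chosen node fires at state $x$.

Our tables are positive, so $\pi'$ is unique and $\langle Lg\rangle_{\pi'}=0$ for every $g$.

Let $A_i$ average a function uniformly over $x_i$, and let $P_i$ average it uniformly over the variables in $J_i$. Put

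$$
D_i=I-A_i,\qquad Q_i=A_iP_i,\qquad \Delta=\sum_iD_i,\qquad \mathcal E(g)=\sum_i\|D_ig\|^2 .
$$

The operators $A_i,D_i,P_i,Q_i$ are orthogonal projections, and all are diagonal in the orthonormal basis $x^U=\prod_{j\in U}x_j$. The function $Q_ig$ depends only on $y_i$. We have $\Delta x^U=|U|x^U$ and $\mathcal E(g)=\sum_U|U|\hat g(U)^2$, where $\hat g(U)$ is the coefficient of $x^U$.

### 2.2 NEARLY UNIFORM DISTRIBUTIONS

Throughout, $0<\varepsilon\le1/3$. We write an $\varepsilon$-uniform distribution as

$$
\pi\propto w=1+\varepsilon f,\qquad |f|\le1 .
$$

Then $1/2\le\pi/u\le2$ and $\|\pi/u-1\|\le\frac32\varepsilon\|f\|$. For every graph,

$$
B(\pi,G)\le KL(\pi\|\pi_{MF})\le KL(\pi\|u)\le3\varepsilon^2\,u(f\ne0).\tag{2}
$$

Indeed, each entropy difference in Eq.(1) is at most the mutual information of $X_i$ and $X_{-i}$. This is the least divergence from $\pi$ to a distribution under which $X_i$ and $X_{-i}$ are independent. The second inequality holds because $\pi_{MF}$ is the closest product distribution, and the third follows from Eq.(A4).

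Let $f_i^\pm(y_i)$ be the values of $P_if$ at $x_i=\pm1$. The tables are $\theta_i=(1+\varphi_i)/2$, where

$$
\varphi_i=x_ib_i=\frac{\varepsilon D_iP_if}{1+\varepsilon Q_if},\qquad
b_i=\frac{\varepsilon(f_i^+-f_i^-)}{2+\varepsilon(f_i^++f_i^-)}.\tag{3}
$$

For $\alpha,\beta\in[1-\varepsilon,1+\varepsilon]$ we have $|\alpha-\beta|/(\alpha+\beta)\le\varepsilon$. Hence

$$
|\varphi_i|\le\varepsilon,\qquad|\varphi_i-\varepsilon D_iP_if|=|\varepsilon\varphi_iQ_if|\le\varepsilon^2.\tag{4}
$$

### 2.3 A FIRST-ORDER BOUND

The following estimate uses only the size of the biases $b_i$. It treats the output as a source of slightly biased bits in the sense of Santha and Vazirani (1986).

**First-order bound)** *Let $\pi$ be $\varepsilon$-uniform, and let every node have at most $d$ sources. Then $\|\pi'/u\|^2\le e^{n\varepsilon^2}$ and*

$$
KL(\pi'\|\pi)\le C\varepsilon^2\min\{n,(d+1)2^d\},\qquad KL(\pi\|\pi')\le Cn\varepsilon.\tag{5}
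$$

Proof) Fix an initial state and a firing sequence that contains every node. Order the nodes by their last firing. Given the final values of the earlier nodes, the final value of node $i$ has a mean $\beta_i$ that is an average of values of $b_i$. The final state thus has density $\prod_i(1+x_i\beta_i)$ with respect to $u$.

This density is at least $(1-\varepsilon)^n$. Averaging out the variables from last to first shows that its squared norm is at most $\prod_i(1+\max b_i^2)$. Since $\pi'$ is a limit of mixtures of such distributions,

$$
\pi'/u\ge(1-\varepsilon)^n,\qquad\log\|\pi'/u\|^2\le\sum_i\max b_i^2\le n\varepsilon^2 .
$$

The first inequality and Eq.(2) give the bound on $KL(\pi\|\pi')$.

Since $b_i$ depends on at most $d$ variables,

$$
\sum_i\max b_i^2\le2^d\sum_i\|\varphi_i\|^2\le\tfrac94\,2^d\varepsilon^2\sum_i\|D_iP_if\|^2\le\tfrac94(d+1)2^d\varepsilon^2 .
$$

The last step holds because $D_iP_i$ retains $x^U$ only if $i\in U$ and $|U|\le d+1$. Finally, Eq.(A4) and $\pi/u\ge1/2$ give

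$$
KL(\pi'\|\pi)\le\log\bigl(1+4\|\pi'/u-1\|^2+9\varepsilon^2\bigr)\le4\log\|\pi'/u\|^2+9\varepsilon^2 .
$$

(End of Proof)

## 3 ALMOST COMPLETE GRAPHS

### 3.1 A SECOND-ORDER BOUND

An incomplete node can have a table error of order $\varepsilon$. We show that on an almost complete graph these errors do not accumulate at first order. We split the density of $\pi'$ into a part with small norm and a part with small $\mathcal E$. The treatment of the first part resembles the $L^2$ method of Cordes (1961) for elliptic equations.

**Second-order bound)** *Let $G$ be a directed graph with $m$ incomplete nodes, in which each variable is ignored by at most $k$ nodes. If $64(k+1)\varepsilon^2\le1$, then every $\varepsilon$-uniform $\pi$ satisfies*

$$
KL(\pi'\|\pi)\le C(\varepsilon^2+m\varepsilon^4).\tag{6}
$$

Proof) Define $h>0$ by $\pi'\propto wh$ and $\langle h\rangle_u=1$.

*Step 1: the stationarity equation.* Write the full conditional as $\pi(x_i|x_{-i})=(1+\varphi_i^0)/2$. Eqs.(3) and (4) hold for $\varphi_i^0$, with $P_i$ replaced by the identity. Put

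$$
\zeta_i=\varphi_i-\varphi_i^0,\qquad R_i=D_i(P_i-I).
$$

Both vanish unless node $i$ is incomplete. The operator $-R_i$ is an orthogonal projection, and

$$
|\zeta_i|\le2\varepsilon,\qquad|\zeta_i-\varepsilon R_if|\le2\varepsilon^2.\tag{7}
$$

Firing node $i$ sends $wh$ to $(1+\varphi_i)A_i(wh)$. Let $w^\pm$ be the values of $w$ at $x_i=\pm1$. Substituting $1+\varphi_i^0=w/A_iw$ gives

$$
wh-(1+\varphi_i^0)A_i(wh)=\kappa_iD_ih,\qquad \kappa_i=\frac{2w^+w^-}{w^++w^-}\in[1-\varepsilon,1+\varepsilon].
$$

Stationarity therefore reads

$$
\sum_i\kappa_iD_ih=\sum_i\zeta_iA_i(wh).\tag{8}
$$

*Step 2: the splitting.* Let $h_1$ be the mean-zero solution of $\Delta h_1=\varepsilon\sum_iR_i(fh)$, and put $h_2=h-h_1$. For $U\ne\emptyset$,

$$
\hat h_1(U)=-\varepsilon\,\frac{t(U)}{|U|}\,\widehat{fh}(U),\qquad t(U)=\#\{i\in U:U\cap J_i\ne\emptyset\}.
$$

Since $t(U)\le\min(|U|,m)$ and $|f|\le1$,

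$$
\|h_1\|\le\varepsilon\|h\|,\qquad\mathcal E(h_1)\le m\varepsilon^2\|h\|^2.\tag{9}
$$

By Eq.(8), $\Delta h_2=\sum_iv_i$, where

$$
v_i=(1-\kappa_i)D_ih+r_i,\qquad r_i=\zeta_iA_i(wh)-\varepsilon R_i(fh).
$$

Each $v_i$ is odd in $x_i$, so $\mathcal E(h_2)=\sum_i\langle v_i\,D_ih_2\rangle_u$. The Cauchy-Schwarz and triangle inequalities give

$$
\mathcal E(h_2)^{1/2}\le\Bigl(\sum_i\|v_i\|^2\Bigr)^{1/2}\le\varepsilon\,\mathcal E(h)^{1/2}+\Bigl(\sum_i\|r_i\|^2\Bigr)^{1/2}.\tag{10}
$$

*Step 3: the cancellation.* Put $e_i=h-Q_ih$. As $Q_ih$ depends only on $y_i$, we have $R_i(fQ_ih)=(R_if)Q_ih$. Hence

$$
r_i=(\zeta_i-\varepsilon R_if)Q_ih+\zeta_iA_i(e_i+\varepsilon fh)-\varepsilon R_i(fe_i).
$$

By Eqs.(7) and (9),

$$
\|r_i\|\le4\varepsilon^2\|h\|+3\varepsilon\|e_i\|\le7\varepsilon^2\|h\|+3\varepsilon\|(I-Q_i)h_2\| .
$$

The projection $I-Q_i$ retains $x^U$ exactly when $U$ meets $J_i\cup\{i\}$. This happens for at most $(k+1)|U|$ nodes $i$, so

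$$
\sum_i\|(I-Q_i)h_2\|^2\le(k+1)\mathcal E(h_2).
$$

At most $m$ of the $r_i$ are nonzero. Using $\mathcal E(h)^{1/2}\le\mathcal E(h_1)^{1/2}+\mathcal E(h_2)^{1/2}$ in Eq.(10), we obtain

$$
\mathcal E(h_2)^{1/2}\le8\varepsilon^2\sqrt m\,\|h\|+4\varepsilon\sqrt{k+1}\,\mathcal E(h_2)^{1/2}.
$$

The last coefficient is at most $1/2$. With $K=\|h\|^2$, this gives

$$
\mathcal E(h_2)\le256\,m\varepsilon^4K.\tag{11}
$$

*Step 4: a bound on $K$.* Suppose first that $K\le4096$. Since $\langle h_2\rangle_u=1$, Eqs.(9), (11) and (A1) give

$$
\log K\le K-1=\|h-1\|^2\le2\|h_1\|^2+2\mathcal E(h_2)\le C(\varepsilon^2+m\varepsilon^4).
$$

Now suppose that $K>4096$, and let $F=\{h>K/16\}$. Since $\langle h\rangle_u=1$, we have $u(F)\le16/K$ and $\|h1_{F^c}\|^2\le K/16$. Eq.(9) and $\varepsilon\le1/4$ then imply

$$
\|h_21_{F^c}\|\le\tfrac12\sqrt K,\qquad\|h_2\|\ge\tfrac34\sqrt K.
$$

The distribution $q=h_2^2u/\|h_2\|^2$ thus has $q(F)\ge1/2$. By Eqs.(A5), (A2) and (11),

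$$
\tfrac14\log K\le\tfrac12\log\frac K{16}-\log2\le KL(q\|u)\le\frac{2\mathcal E(h_2)}{\|h_2\|^2}\le1000\,m\varepsilon^4 .
$$

In both cases $\log K\le C(\varepsilon^2+m\varepsilon^4)$.

Finally, $\pi'/\pi=h/\langle h\rangle_\pi$. Here $\langle h\rangle_\pi\ge1/2$, and the variance of $h$ under $\pi$ is at most $\langle(h-1)^2\rangle_\pi\le2(K-1)$. Eq.(A4) yields $KL(\pi'\|\pi)\le\log(1+8(K-1))\le8\log K$.

(End of Proof)

### 3.2 A RATCHET

We next show that the errors do accumulate at second order. Let $n$ be even, and divide the nodes into pairs $\{i,i'\}$. The *paired graph* $G_n$ has $J_i=\{i'\}$.

Let $\sigma_i=-1$ if $x_i=x_{i'}=+1$, and $\sigma_i=1$ otherwise. Define

$$
s=\prod_{\text{pairs }\{i,i'\}}\sigma_i,\qquad s_i=s\sigma_i,\qquad\bar\sigma=\frac1n\sum_i\sigma_i .
$$

Thus $s$ is the inner product function modulo 2, written as a sign, and $s_i$ is the product over the pairs not containing $i$. Under $u$, the variable $\bar\sigma$ is an average of $n/2$ independent signs of mean $1/2$.

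For $f=s$, node $i$ is pushed by about $-\varepsilon s_i/2$. At typical states the sign $s$ changes every few firings, so the pushes almost cancel. A residue of order $\varepsilon^2$ remains, and it has the same direction at every node. This is the ratchet effect familiar from Parrondo's games (Harmer and Abbott, 1999). We isolate the residue by adding a small corrector to $S$, following the method of Papanicolaou, Stroock and Varadhan (1977). For use in Section 4, we allow the amplitude to depend on $S$.

**Drift of the ratchet)** *Let $\chi:\mathbb R\to[0,1]$ have Lipschitz constant $\Lambda$. On $G_n$, take $f=\chi(S)s$, and put $a=\varepsilon\chi(S)$ and $Z=S-a\bar\sigma s$. At every state,*

$$
LZ=-\frac Sn+\frac{a^2}4(1-\bar\sigma)+O\Bigl(\frac{\varepsilon|S|}n+\varepsilon^3+\varepsilon\Lambda+\frac\varepsilon n\Bigr).\tag{12}
$$

Proof) Changing $x_i$ and $x_{i'}$ changes $a$ by at most $4\varepsilon\Lambda$. When $x_i=+1$, the sign $\sigma_i=-x_{i'}$ averages to zero over $x_{i'}$. When $x_i=-1$, it equals $1$. Therefore

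$$
\varepsilon f_i^+=O(\varepsilon\Lambda),\qquad\varepsilon f_i^-=as_i+O(\varepsilon\Lambda).
$$

By Eq.(3),

$$
b_i=\frac{-as_i}{2+as_i}+O(\varepsilon\Lambda)=-\frac{as_i}2+\frac{a^2}4+O(\varepsilon^3+\varepsilon\Lambda).
$$

Since $LS=\frac1n\sum_i(b_i-x_i)$ and $s_i=s\sigma_i$,

$$
LS=-\frac Sn-\frac{a\bar\sigma s}2+\frac{a^2}4+O(\varepsilon^3+\varepsilon\Lambda).\tag{13}
$$

If $x_{i'}=-1$, firing node $i$ leaves $s$ unchanged. If $x_{i'}=+1$, the new value of $s$ is $-s_i$ times the new value of $x_i$. Its mean is $-s_ib_i=a/2+O(\varepsilon^2+\varepsilon\Lambda)$. The second case applies to a fraction $(1+S/n)/2$ of the nodes, so

$$
Ls=\frac a4-\frac s2+O\Bigl(\frac{|S|}n+\varepsilon^2+\varepsilon\Lambda\Bigr).\tag{14}
$$

One firing changes $a\bar\sigma$ by at most $2\varepsilon\Lambda+4\varepsilon/n$. Hence $LZ=LS-a\bar\sigma Ls+O(\varepsilon\Lambda+\varepsilon/n)$. When we substitute Eqs.(13) and (14), the two terms containing $a\bar\sigma s$ cancel.

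(End of Proof)

**Bias of the model)** *Let $\varepsilon\le1/12$ and $\pi\propto1+\varepsilon s$. On $G_n$, every node satisfies*

$$
|\langle x_i\rangle_\pi|\le\varepsilon2^{-n/2},\qquad\langle x_i\rangle_{\pi'}=\frac{\varepsilon^2}8+O\Bigl(\varepsilon^3+\frac\varepsilon{\sqrt n}\Bigr).\tag{15}
$$

Proof) The first claim follows from $\langle s\rangle_u=2^{-n/2}$ and $\langle x_is\rangle_u=-2^{-n/2}$.

By Eq.(6), $KL(\pi'\|u)\le KL(\pi'\|\pi)+\log2\le C(1+n\varepsilon^4)$. Eqs.(A3) and (A7) then show that both $\langle|S|/n\rangle_{\pi'}$ and $\langle|\bar\sigma-1/2|\rangle_{\pi'}$ are $O(\varepsilon^2+n^{-1/2})$. Take $\chi\equiv1$ in Eq.(12) and use $\langle LZ\rangle_{\pi'}=0$. This gives the stated value for $\langle S/n\rangle_{\pi'}$. All nodes have the same mean by symmetry.

(End of Proof)

### 3.3 COST OF MISSING EDGES

Let $\mathcal R(G,\varepsilon)$ be the supremum of $KL(\pi'\|\pi)$ over $\varepsilon$-uniform distributions.

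**Cost of missing edges)** *Let $G$ be bi-directed, with $m\ge1$ incomplete nodes and $|J_i|\le k$ for all $i$. If $64(k+1)\varepsilon^2\le1$, then*

$$
c\Bigl(\varepsilon^2+\frac{m\varepsilon^4}{k^2}\Bigr)\le\mathcal R(G,\varepsilon)\le C(\varepsilon^2+m\varepsilon^4).\tag{16}
$$

*For the paired graph, $\mathcal R(G_n,\varepsilon)=\Theta(\varepsilon^2+n\varepsilon^4)$ for all even $n$ and all $\varepsilon\le1/3$.*

Proof) The upper bound is Eq.(6). For $G_n$ with $\varepsilon>1/12$, use Eq.(5) instead.

The class of $\varepsilon$-uniform distributions grows with $\varepsilon$. For the lower bounds we may therefore assume that $\varepsilon$ is below a small absolute constant, at the cost of changing $c$.

First consider $G_n$. If $f=x_ix_{i'}$ for one pair, all tables are uniform. Then $\pi'=u$ and

$$
KL(\pi'\|\pi)=-\tfrac12\log(1-\varepsilon^2)\ge\varepsilon^2/2 .
$$

This suffices when $n\varepsilon^2$ is below any fixed constant. When $n\varepsilon^2$ is large, take $f=s$ and $t=\varepsilon^2/16$. Eq.(15) gives $\langle S\rangle_{\pi'}\ge nt$. Factoring over the pairs gives

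$$
\langle e^{tS}\rangle_\pi=\frac{\cosh^nt+\varepsilon\bigl((1-\sinh2t)/2\bigr)^{n/2}}{1+\varepsilon2^{-n/2}}\le\cosh^nt\le e^{nt^2/2}.
$$

By Eq.(A6), $KL(\pi'\|\pi)\ge nt^2/2=n\varepsilon^4/512$.

For general $G$, the complement graph has at least $m/2$ edges and maximum degree at most $k$. Repeatedly select one of its remaining edges, and discard all edges that touch an endpoint or a neighbor of an endpoint in the original complement. Each selection discards at most $2k^2$ edges. We obtain an induced matching on $n_0\ge m/(2k^2)$ nodes.

Let $f$ depend only on these nodes. Their tables are then those of $G_{n_0}$, and they evolve as a lazy copy of its firing process. Marginalization does not increase KL-divergence, so $\mathcal R(G,\varepsilon)\ge\mathcal R(G_{n_0},\varepsilon)$.

(End of Proof)

## 4 FAILURE UNDER A VANISHING FULL-CONDITIONAL BOUND

For $f=s$, the bound $B(\pi,G_n)$ does not vanish as $n$ grows. We now switch $f$ off on typical states. The process then reaches the region where $f\ne0$ only rarely, but stays there long enough to dominate the stationary distribution.

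### 4.1 A DRIFT CRITERION

The following criterion uses an exponential test function, as in standard drift analysis (Hajek, 1982).

**Drift criterion)** *Let $\pi$ be $\varepsilon$-uniform and let $G$ be any graph. Let $0<\gamma\le1$, put $\eta=10^{-4}\gamma$, and let $n\gamma^2$ exceed a sufficiently large absolute constant. Suppose that a function $Z$ and a set $\mathcal B$ satisfy $|Z-S|\le1/2$ and $\pi'(\mathcal B)\le\gamma e^{-n\gamma^2}$, and that*

$$
LZ\ge\gamma\,1[S\ge2\eta n]-\frac{2S_+}n-\eta\qquad\text{outside }\mathcal B.\tag{17}
$$

*Then*

$$
TV(\pi,\pi')\ge1-e^{-cn\gamma^2},\qquad\min\{KL(\pi\|\pi'),KL(\pi'\|\pi)\}\ge cn\gamma^2.\tag{18}
$$

Proof) We may assume $n\gamma^2\ge10^5$, so that $\eta n\ge10$. Put

$$
\mu=\gamma/100=100\eta,\qquad z_0=3\eta n,\qquad v(z)=e^{-\mu|z-z_0|},\qquad V(x)=\int_0^{Z(x)}v(z)\,dz .
$$

Let $\delta$ be the change of $Z$ in one firing. Always $|\delta|\le3$. The fired variable changes with probability at least $1/3$, and then $|\delta|\ge1$. Hence $\delta^2$ has mean at least $1/3$.

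On $\mathcal B$ we use only $LV\ge-3$. Outside $\mathcal B$ there are two cases.

*Case 1: $Z\le z_0-3$.* Here $S\le3\eta n$, so $LZ\ge-7\eta$. Since $e^t\ge1+t+t^2/3$ for $|t|\le1$, the change of $V$ is

$$
v(Z)\frac{e^{\mu\delta}-1}\mu\ge v(Z)\Bigl(\delta+\frac{\mu\delta^2}3\Bigr).
$$

Thus $LV\ge v(Z)(-7\eta+\mu/9)\ge\eta\,v(Z)$.

*Case 2: $Z>z_0-3$.* Here $S\ge2\eta n$. For $|t|\le3$ we have $|v(Z+t)-v(Z)|\le2\mu|t|v(Z)$. The change of $V$ is therefore at least $v(Z)(\delta-\mu\delta^2)$, and

$$
LV\ge v(Z)\Bigl(\gamma-\eta-9\mu-\frac{2S}n\Bigr)\ge v(Z)\Bigl(0.8\gamma-\frac{2S}n\Bigr).
$$

This is nonnegative if $S\le0.4\gamma n$. Otherwise $Z-z_0\ge S/2$, and

$$
LV\ge-\frac{2S}ne^{-\mu S/2}\ge-\frac8{\mu n}e^{-\mu S/4}\ge-\gamma e^{-n\gamma^2/1000}.
$$

Let $T=\{|S|\le\eta n\}$. States in $T\setminus\mathcal B$ belong to Case 1 and have $v(Z)\ge e^{-5\mu\eta n}=e^{-n\gamma^2/200000}$. From $\langle LV\rangle_{\pi'}=0$ we obtain

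$$
\eta\,e^{-n\gamma^2/200000}\,\pi'(T\setminus\mathcal B)\le\gamma e^{-n\gamma^2/1000}+3\pi'(\mathcal B).
$$

Hence $\pi'(T)\le10^5e^{-n\gamma^2/2000}$. On the other hand, $\pi(T^c)\le2u(T^c)\le4e^{-n\eta^2/2}$ by Eq.(A3). These two estimates give the bound on $TV$. Eq.(A5), applied to $T$ and to $T^c$, gives the two bounds on $KL$.

(End of Proof)

### 4.2 ONE IGNORED VARIABLE PER NODE

**Failure on the paired graph)** *Let $n$ be even, $\varepsilon\le1/3$ and $n\varepsilon^4\ge C$. There is an $\varepsilon$-uniform $\pi$ with*

$$
B(\pi,G_n)\le KL(\pi\|\pi_{MF})\le KL(\pi\|u)\le e^{-cn\varepsilon^4},
$$

*whose model distribution on $G_n$ satisfies*

$$
TV(\pi,\pi')\ge1-e^{-cn\varepsilon^4},\qquad\min\{KL(\pi\|\pi'),KL(\pi'\|\pi)\}\ge cn\varepsilon^4 .
$$

Proof) As in Section 3.3, we may assume that $\varepsilon$ is below a small absolute constant. Put $\gamma=\varepsilon^2/16$ and $\eta=10^{-4}\gamma$. Let $\chi$ be $0$ below $\eta n$, $1$ above $2\eta n$, and linear in between. Take $f=\chi(S)s$. Then $u(f\ne0)\le e^{-n\eta^2/2}$, and Eq.(2) gives the first claim.

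Let $\mathcal B=\{\bar\sigma>3/4\}$. By Eq.(A3), $u(\mathcal B)\le e^{-n/64}$. The first-order bound and the Cauchy-Schwarz inequality give

$$
\pi'(\mathcal B)\le\|\pi'/u\|\,u(\mathcal B)^{1/2}\le e^{n\varepsilon^2/2-n/128}\le e^{-n/200}.
$$

This is at most $\gamma e^{-n\gamma^2}$, because $\gamma$ is small, $\gamma\ge n^{-1/2}$ and $n$ is large.

Use the function $Z$ of Eq.(12), which satisfies $|Z-S|\le\varepsilon$. Here $\Lambda=1/(\eta n)$, so $\varepsilon\Lambda+\varepsilon/n=O(\varepsilon^3)$ by $n\varepsilon^4\ge1$. Outside $\mathcal B$,

$$
LZ\ge-\frac Sn-\frac{C\varepsilon|S|}n+\frac{a^2}{16}-C\varepsilon^3 .
$$

For small $\varepsilon$, the first two terms sum to at least $-2S_+/n$, and $C\varepsilon^3\le\eta$. Also, $a^2/16=\gamma$ whenever $S\ge2\eta n$. Thus Eq.(17) holds, and the drift criterion applies.

(End of Proof)

Fix $\varepsilon$, and pass from the empty graph to $G_n$ and then to the complete graph. No term of $B(\pi,G)$ ever increases. For the distribution above, however, $KL(\pi\|\pi')$ goes from $e^{-\Omega(n)}$ to $\Theta(n)$ and then to $0$. By Eq.(5), no graph can do worse than order $n$.

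Together with Eq.(6) and Pinsker's inequality, this result also locates a threshold. On $G_n$, the worst total variation error tends to $0$ if $\varepsilon n^{1/4}\to0$, and to $1$ if $\varepsilon n^{1/4}\to\infty$.

### 4.3 LOGARITHMICALLY MANY SOURCES

The cancellation of Section 3.1 fails on general graphs. We give each node a rare event that only its own sources can detect. These events are nearly disjoint under $u$, so one bounded function $f$ can carry a separate instruction for every node. Under $\pi'$, many of the events occur together. The sources are sets with small pairwise intersections, like the designs of Nisan and Wigderson (1994).

**Failure on a sparse graph)** *Let $\varepsilon\le1/3$ and $n\varepsilon^3\ge C\log n$. There are a directed graph $G$ with $O(\varepsilon^{-2}\log n)$ sources per node and an $\varepsilon$-uniform $\pi$ such that $B(\pi,G)\le KL(\pi\|\pi_{MF})\le n^{-9}$, whereas*

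$$
TV(\pi,\pi')\ge1-e^{-cn\varepsilon^2},\qquad\min\{KL(\pi\|\pi'),KL(\pi'\|\pi)\}\ge cn\varepsilon^2 .
$$

Proof) Put $\gamma=\varepsilon/2$, $\eta=10^{-4}\gamma$ and $d=\lceil80\eta^{-2}\log n\rceil$. Then $e^{-\eta^2d/8}\le n^{-10}$. The assumption ensures that $(d+1)/(n-1)\le\eta/4$ and that $n\gamma^2$ is large.

For sources $Y_i$ of size $d$, define the events $F_i=\{\sum_{j\in Y_i}x_j\ge\eta d\}$. We need two properties:

- **A.** $|Y_j\cap(Y_i\cup\{i\})|\le\eta d/2$ whenever $i\ne j$.
- **B.** At every state with $S\ge2\eta n$, at least $n/2$ of the events $F_i$ occur.

Choose the $Y_i$ independently, each uniformly among the $d$-subsets of the other nodes. Given $Y_i$, the intersection in A has mean at most $\eta d/4$. By Eq.(A3), it exceeds $\eta d/2$ with probability at most $n^{-10}$. So A fails with probability at most $n^{-8}$.

For B, fix a state with $S\ge2\eta n$. The variables other than $x_i$ have average at least $3\eta/2$. Hence $F_i$ fails with probability at most $n^{-10}$, independently for different $i$. A union bound over states and over sets of failing nodes shows that B fails with probability at most $4^nn^{-5n}$. We can therefore fix sources that satisfy both A and B.

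Let $f$ be $\sum_jx_j1_{F_j}$, truncated to $[-1,1]$. Fix $i$ and any values of $x_i$ and $y_i$. By A, an event $F_j$ with $j\ne i$ requires the unfixed variables in $Y_j$ to sum to at least $\eta d/2$. Under $u$, this has probability at most $n^{-10}$. If no such event occurs, then $f=x_i1_{F_i}$. Consequently,

$$
|P_if-x_i1_{F_i}|\le2n^{-9},\qquad b_i=\varepsilon1_{F_i}+O(\varepsilon n^{-9}).
$$

The same estimate gives $u(f\ne0)\le n^{-9}$, so Eq.(2) proves the first claim. By B,

$$
LS\ge\frac\varepsilon2\,1[S\ge2\eta n]-\frac Sn-O(\varepsilon n^{-9}).
$$

Since $n$ is large, Eq.(17) holds with $Z=S$ and $\mathcal B=\emptyset$.

(End of Proof)

This example attains the order $n\varepsilon^2$ in Eq.(5). For fixed $\varepsilon$, its tables have polynomial size. Its number of sources is also of the least possible order: by Eq.(5), a value of $KL(\pi'\|\pi)$ linear in $n$ requires $d\ge(1-o(1))\log_2n$.

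## 5 CONCLUSION

For $\varepsilon$-uniform targets and exact tables, the worst value of $KL(\pi'\|\pi)$ depends on the graph as follows:

- With a bounded number of sources per node, it is $O(\varepsilon^2)$.
- With $O(\varepsilon^{-2}\log n)$ sources per node, it can reach the largest possible order $n\varepsilon^2$, provided that $n\varepsilon^3\ge C\log n$.
- With all edges except a perfect matching, it is $\Theta(\varepsilon^2+n\varepsilon^4)$.
- With all edges, it is $0$.

On the paired graph, the error can exceed both the right-hand side of Eq.(1) and the mean field error by a factor exponential in $n$, for any fixed $\varepsilon$. Thus a guarantee for the joint distribution requires more than exact tables, a small full-conditional bound and a rapidly mixing target.

The following questions remain open:

- The exact dependence of the worst $KL(\pi\|\pi')$ on $\varepsilon$. On the paired graph with $n\varepsilon^4\ge C$, we place it only between $cn\varepsilon^4$ and $Cn\varepsilon$.
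- The behavior when each variable is ignored by many more than $\varepsilon^{-2}$ nodes but by far fewer than $n$.
- The corresponding bounds for sequential firing.
- Whether node-by-node MDL can select graphs with these failures.

### References

Cordes, H. O. (1961). Zero order a priori estimates for solutions of elliptic differential equations. Proceedings of Symposia in Pure Mathematics 4, pp.157-166.

Gross, L. (1975). Logarithmic Sobolev inequalities. American Journal of Mathematics 97(4), pp.1061-1083.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability 14(3), pp.502-525.

Harmer, G. P. and Abbott, D. (1999). Losing strategies can win by Parrondo's paradox. Nature 402, p.864.

Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R. and Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. Journal of Machine Learning Research 1, pp.49-75.

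Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58(301), pp.13-30.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. Journal of Statistical Physics 46, pp.1159-1194.

Lin, N., Smith, A. and Zhao, Y. Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. Journal of Computer and System Sciences 49(2), pp.149-167.

Papanicolaou, G. C., Stroock, D. and Varadhan, S. R. S. (1977). Martingale approach to some limit theorems. In Papers from the Duke Turbulence Conference: Duke University.

Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. Journal of Computer and System Sciences 33(1), pp.75-87.

Takabatake, K. and Akaho, S. (2012). Constraint-free graphical model with fast learning algorithm. arXiv preprint, June 2012.

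Takabatake, K. and Akaho, S. (2021, 2026). Reconsidering dependency networks from an information geometry perspective. arXiv:2107.00871 and arXiv:2604.01117.

van Dyk, D. A. and Jiao, X. (2015). Metropolis-Hastings within partially collapsed Gibbs samplers. Journal of Computational and Graphical Statistics 24(2), pp.301-327.

van Dyk, D. A. and Park, T. (2008). Partially collapsed Gibbs samplers: theory and methods. Journal of the American Statistical Association 103(482), pp.790-796.

### Appendix

#### Inequalities on the Cube

For every real function $g$ on $\{-1,+1\}^n$, the formula $\mathcal E(g)=\sum_U|U|\hat g(U)^2$ gives

$$
\|g-\langle g\rangle_u\|^2\le\mathcal E(g).\tag{A1}
$$

For $g\ne0$, the logarithmic Sobolev inequality (Gross, 1975) states that

$$
KL\Bigl(\frac{g^2u}{\|g\|^2}\,\Big\|\,u\Bigr)\le\frac{2\mathcal E(g)}{\|g\|^2}.\tag{A2}
$$

#### Hoeffding's Inequality

Let $M$ be the centered average of $N$ independent variables with values in an interval of length $\ell$. For real $t$ and $r\ge0$,

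$$
\langle e^{tM}\rangle\le e^{t^2\ell^2/(8N)},\qquad\Pr(M\ge r)\le e^{-2Nr^2/\ell^2}.\tag{A3}
$$

The same bounds hold for $-M$, and for $N$ draws without replacement from a finite population (Hoeffding, 1963).

#### Inequalities for KL-divergence

Let $p,q$ be distributions with $q>0$. Jensen's inequality gives

$$
KL(p\|q)\le\log\bigl(1+\langle(p/q-1)^2\rangle_q\bigr).\tag{A4}
$$

For a nonempty set $F$, passing to the partition $\{F,F^c\}$ gives

$$
KL(p\|q)\ge p(F)\log\frac1{q(F)}-\log2.\tag{A5}
$$

For every function $g$, the Gibbs variational inequality is

$$
KL(p\|q)\ge\langle g\rangle_p-\log\langle e^g\rangle_q.\tag{A6}
$$

Suppose that $\langle e^{tM}\rangle_q\le e^{t^2\tau^2/2}$ for all real $t$. Applying Eq.(A6) to $g=t|M|$ and optimizing over $t>0$ gives

$$
\langle|M|\rangle_p\le\tau\sqrt{2\bigl(KL(p\|q)+\log2\bigr)}.\tag{A7}
$$
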